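# SpectralIV: The Limits of Creating Instrumental Variables from Ensemble Learners

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A covariate such as the sentiment of a text is often too expensive to label for a whole sample. Researchers therefore predict it and use the prediction in a regression, where its error acts as measurement error. EnsembleIV (Burtch et al., 2023), following ForestIV (Yang et al., 2022), treats the members of an ensemble as candidate instruments. A small labeled sample is used to find combinations of them that are uncorrelated with the prediction error. Their lack of correlation with the regression error comes from an assumption, Assumption II, which is imposed on one learner at a time.

That assumption suits a linear regression, because zero covariance survives linear combination. A regression of unknown shape requires nonlinear functions of an instrument, and here an ensemble poses a dilemma. A single learner may be excluded, but it is inaccurate. The ensemble average is accurate, but it can carry information about the outcome that no single learner, or small group of learners, carries.

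In this paper, we determine how far instrument creation can be pushed. There are $M$ learners, with individual root mean squared error at most $\tau$. Their average has root mean squared error at most $\delta$, where $\tau/\sqrt M\le\delta\le\tau$. Both bounds hold conditionally on a bounded scalar covariate.

**First**, suppose that every group of $r$ learners is jointly excluded. The best mean absolute error that a valid instrument can guarantee is then of order
$$\delta+\tau/r .$$
Averaging $r$ learners gives only $\delta+\tau/\sqrt r$ in general. Our optimal instrument, *SpectralIV*, needs no labels and is obtained from the eigenvalues of a random matrix built from the predictions. The lower bound holds even when the data distribution is known.

**Second**, we find the minimax rate for a regression function of Hölder smoothness $s\ge2$, with bounded outcomes and a covariate density bounded above and below. We do so with no exclusion, under Assumption II, and under exclusion of groups of each size $r$. The bounds match up to constants depending only on $s$. In particular, with $n$ labels and $\delta^2\ge1/n$, Assumption II does not improve the rate at all. Excluding groups can remain useless until their size is polynomial in $n$, and then yield a polynomial gain.

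**Third**, in the same setting, we find the error floor for all procedures that ignore the outcomes of labeled observations, as the main EnsembleIV algorithm does.

Earlier work addresses different questions. Fong and Tyler (2021) and Canen and Enamorado (2026) use predictions as instruments for regression coefficients. Prediction-powered inference (Angelopoulos et al., 2023) avoids exclusion by using labeled outcomes. Li (2026) studies partial identification from a validation sample combined with a main sample. Nonparametric instrumental variable theory takes a valid instrument as given and imposes completeness (Newey and Powell, 2003; Hu and Schennach, 2008). Evdokimov and Zeleneev (2024) avoid completeness when the error is small, using an outside instrument and a smooth, nondifferential error. To our knowledge, neither the accuracy of instruments under partial exclusion nor the resulting minimax rates have been characterized.

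The improvement from $1/\sqrt r$ to $1/r$ is an idea from quantum computing. Kothari and O'Donnell (2023) estimate a mean with $O(r)$ queries, to within $1/r$ standard deviations with probability $2/3$. The output probabilities of such an algorithm involve only $O(r)$ inputs at a time (Beals et al., 2001). We obtained our matrix from the eigenvalue equation of the Kothari–O'Donnell unitary. It gives an explicit rule with a tail bound at every scale, and its analysis uses spectral averaging in the spirit of Simon and Wolff (1986). Our lower bound is related to those for approximate counting (Nayak and Wu, 1999) and to bounded indistinguishability (Bogdanov et al., 2016). The additional difficulty is to hide many regression functions exactly while the ensemble average stays far more accurate than $\tau/r$.

## 2 SpectralIV: Theory and Algorithm

Table 1 collects the notation. Proofs are in Appendix A.

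**Table 1: Glossary of Notation**

| Notation | Definition |
|---|---|
| $Y\in[-1,1]$, $X\in[0,1]$ | Outcome and true covariate |
| $m$, $\varepsilon$ | $m(x)=E[Y\mid X=x]$ and $\varepsilon=Y-m(X)$ |
| $\mathbf Z=(Z_1,\dots,Z_M)\in[0,1]^M$ | Predictions of the learners |
| $\widehat X$ | Ensemble average $M^{-1}\sum_jZ_j$ |
| $n\le N$ | Sizes of the labeled and unlabeled samples |
| $P_n$, $P_N$ | Averages over these samples |
| $\lVert\cdot\rVert$ | Norm of $L^2[0,1]$ |

### 2.1 The Measurement Error Problem under Partial Exclusion

The learners are trained on separate data and held fixed. We observe $n$ independent copies of $(X,\mathbf Z,Y)$ and, independently, $N$ copies of $(\mathbf Z,Y)$. Throughout,
$$\frac1M\sum_jE[(Z_j-X)^2\mid X]\le\tau^2,\qquad E[(\widehat X-X)^2\mid X]\le\delta^2,\tag{1}$$
with $0<\tau/\sqrt M\le\delta\le\tau\le1$. This range runs from uncorrelated errors to identical errors.

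We fix $s\ge2$. The density of $X$ lies in $[1/2,2]$, and $m$ lies in the unit Hölder ball of order $s$. That is, its derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded by one, and the last is Hölder with exponent $s-\lceil s\rceil+1$ and constant one. Constants $c,C$, and those implicit in $\asymp$, depend at most on $s$.

We compare three assumptions. The first two are those of Burtch et al. (2023), without linearity or control variables.

- **Assumption I:** $E[\varepsilon\mid X]=0$. This holds by the definition of $m$.
- **Assumption II:** $E[\varepsilon(Z_j-X)\mid X]=0$ for every $j$.
- **$r$-wise exclusion:** $E[\varepsilon\mid X,(Z_j)_{j\in S}]=0$ for every set $S$ of $r$ learners.

The corresponding classes of distributions are nested:
$$\mathcal P_{\rm I}\supseteq\mathcal P_{\rm II}\supseteq\mathcal E_1\supseteq\dots\supseteq\mathcal E_M .$$

A *created instrument* is a function $T\in[0,1]$ of $\mathbf Z$ and independent randomness. It is *valid* if $E[\varepsilon\mid T]=0$. Its correlation with the prediction error can be estimated from labeled pairs $(X,\mathbf Z)$, and Section 2.3 corrects for it.

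### 2.2 Ensemble Learners as a Single Instrument

A function of $z\in[0,1]^M$ has *order at most $r$* if it is a sum of functions that each depend on at most $r$ coordinates. Under $r$-wise exclusion, bounded functions of order at most $r$ are uncorrelated with $\varepsilon$. We therefore seek a random variable close to $\widehat X$ whose entire conditional distribution has order at most $r$.

Let $\mathbf e=M^{-1/2}(1,\dots,1)^\top$ and $\Pi=\mathbf e\mathbf e^\top$. For an even integer $k\ge2$, a *spectral draw* $\Lambda$ from $z$ is generated as follows.

1. Draw $\theta\in(-\pi/2,\pi/2)$ with density proportional to $(\sin k\theta/\sin\theta)^4$, and put $t=\tan\theta$.
2. Form
$$H_t=\operatorname{diag}(z)+\frac{\tau}{t}(I-\Pi)-\tau t\,\Pi .$$
3. From an orthonormal eigenbasis of $H_t$, choose the vector $v$ with probability $(\mathbf e^\top v)^2$. Return its eigenvalue.

**Lemma 1.** *Let $\bar z=M^{-1}\sum_jz_j$ and $\sigma^2=M^{-1}\sum_j(z_j-\bar z)^2$.*

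*(a) For each Borel set $B$, the function $z\mapsto\Pr(\Lambda\in B\mid z)$ has order at most $2k-1$, with bounded measurable summands.*

*(b) For every $x>0$,*
$$\Pr(|\Lambda-\bar z|>x\mid z)\le\frac{4(\tau+\sigma^2/\tau)}{kx}.$$

For fixed $t$, the eigenvalues involve all learners at once. Averaging over $t$ cancels every interaction of order above $2k-1$ exactly.

> **Algorithm 1: Instrument Creation**
>
> **Data:** one observation's predictions $\mathbf Z$, and $r,\tau$.
>
> If $r\le8$, let $\widetilde Z$ be the prediction of a uniformly chosen learner.
>
> Otherwise, put $k=2\lfloor(r+3)/12\rfloor$. Let $\widetilde Z$ be the median of three independent spectral draws from $\mathbf Z$, clipped to $[0,1]$.
>
> **Output:** $\widetilde Z$.

**Theorem 1.** *Let $1\le r\le M$.*

*(a) Under (1) and $r$-wise exclusion,*
$$E[\varepsilon\mid X,\widetilde Z]=0,\qquad E\big[|\widetilde Z-X|\,\big|\,X\big]\le\delta+336\,\tau/r .$$
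*If every $r$ learners are jointly independent of $Y$ given $X$, then so is $\widetilde Z$.*

*(b) There is a distribution in $\mathcal E_r$ under which every valid created instrument satisfies*
$$E|T-X|\ge c(\delta+\tau/r).$$
*Under this distribution, every $r$ learners are jointly independent of $Y$ given $X$. The rule defining $T$ may depend on the distribution.*

### 2.3 SpectralIV Algorithm and Minimax Rates

Let $R(\mathcal P)$ be the infimum of the radii $\rho$ for which some estimator, possibly randomized, has $\Pr(\|\widehat m-m\|>\rho)\le1/4$ throughout $\mathcal P$. Define
$$\begin{aligned}
h_{\rm I}&=\min\{\delta^{1/(s+1)},\ (\delta^2/n)^{1/(2s+3)},\ n^{-1/(2s+1)}\},\\
h_{\rm II}&=\min\{\delta^{2/(s+2)},\ (\delta^2/n)^{1/(2s+3)},\ n^{-1/(2s+1)}\},\\
h_r&=\min\{h_{\rm II},\ \delta+\tau/r\}.
\end{aligned}$$

**Theorem 2.** *In the setting of Section 2.1, let $(\mathcal P,h_*)$ be $(\mathcal P_{\rm I},h_{\rm I})$, $(\mathcal P_{\rm II},h_{\rm II})$, or $(\mathcal E_r,h_r)$. Uniformly in $1\le n\le N$, $1\le r\le M$, and the admissible $\tau,\delta$,*
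$$R(\mathcal P)\asymp N^{-s/(2s+1)}+\min\{\delta,\ (\delta^2/n)^{s/(2s+1)}\}+h_*^{\,s}.\tag{2}$$

The first term is the rate with all labels observed. The second is the cost of calibrating the predictions. The exclusion assumptions act only on the third, which is the focus of this paper.

To attain (2), let $\mathcal S_h$ be the splines of degree $\lceil s\rceil$ on $[0,1]$ with simple knots at multiples of $h$, where $1/h$ is an integer. Let $\phi$ be the vector of an $L^2$-orthonormal basis, and put $\chi=\mathbf 1\{nh\ge1\}$. For $u\in\mathcal S_h$, define
$$\begin{aligned}
\Psi_1(u)&=P_n[\phi(X)\{Y-u(X)\}],\\
\Psi_2(u)&=\Psi_1(u)+(P_N-P_n)[\phi(\widehat X)\{Y-u(\widehat X)\}],\\
\Psi_3(u)&=P_N[\phi(T)\{Y-u(\widehat X)\}]+\chi P_n[\phi(T)\{u(\widehat X)-u(X)\}].
\end{aligned}$$
These are labeled least squares, its prediction-powered version, and an instrumental variable equation corrected for prediction error.

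> **Algorithm 2: SpectralIV Estimation**
>
> **Data:** both samples, the class $\mathcal P$, and its parameters.
>
> Take $h^s$ to be a sufficiently large constant multiple of the right side of (2). Select an equation according to the entry that attains $h_*$:
>
> - for $n^{-1/(2s+1)}$, use $\Psi_1$;
> - for $(\delta^2/n)^{1/(2s+3)}$, use $\Psi_2$;
> - for $\delta^{1/(s+1)}$ or $\delta^{2/(s+2)}$, use $\Psi_3$ with $T=\widehat X$;
> - for $\delta+\tau/r$, use $\Psi_3$ with $T=\widetilde Z$, drawn independently for each observation.
>
> **Output:** the root $\widehat m$. Return zero if there is no unique root or if $h$ exceeds a small constant.

## 3 Benchmarking the Exclusion Assumptions

### 3.1 Procedures That Do Not Use Labeled Outcomes

The main EnsembleIV algorithm uses $(X,\mathbf Z)$ from the labeled sample and $(\mathbf Z,Y)$ from the unlabeled one. Let $\Delta(\mathcal P)$ be the supremum of $\|m-m'\|$ over pairs of distributions in $\mathcal P$, with regression functions $m$ and $m'$, that agree on both of these marginals. No amount of such data distinguishes the two members of a pair.

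**Corollary 1.** *In the setting of Section 2.1,*
$$\Delta(\mathcal P_{\rm I})\asymp\delta^{s/(s+1)},\qquad\Delta(\mathcal P_{\rm II})\asymp\delta^{2s/(s+2)},\qquad\Delta(\mathcal E_r)\asymp\min\{\delta^{2s/(s+2)},(\delta+\tau/r)^s\}.$$

### 3.2 Procedures That Use All the Data

**Corollary 2.** *In the setting of Section 2.1:*

*(a) If $\delta^2\ge n^{-(s+2)/(s+1)}$, then $R(\mathcal P_{\rm II})\asymp R(\mathcal P_{\rm I})$.*

*(b) If $r\le\tau/h_{\rm II}$, then $R(\mathcal E_r)\asymp R(\mathcal P_{\rm II})$.*

*(c) If $r\ge\tau/\delta$, and in particular if $r\ge\sqrt M$, then $R(\mathcal E_r)\asymp R(\mathcal E_M)$.*

Table 2 shows all three effects for a large ensemble of weak learners. Labeled least squares has rate $n^{-2/5}$ in this example.

**Table 2: Minimax Rates for $s=2$, $\tau=1$, $\delta=n^{-1/3}$, $M\ge n^{2/3}$, $N\ge n^{5/3}$**

| Assumption | Rate |
|---|---|
| Assumption I | $n^{-10/21}$ |
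| Assumptions I and II | $n^{-10/21}$ |
| $r$-wise exclusion, $r\le n^{5/21}$ | $n^{-10/21}$ |
| $r$-wise exclusion, $n^{5/21}\le r\le n^{1/3}$ | $r^{-2}$ |
| $r$-wise exclusion, $r\ge n^{1/3}$ | $n^{-2/3}$ |

## 4 Discussion

Adding learners can make the ensemble average more accurate. Once $\delta$ falls below $\tau/r$, however, it no longer improves the order of the accuracy that a valid instrument can guarantee. Further progress requires better individual learners or exclusion of larger groups. Burtch et al. (2023, Appendix E) experiment with averages of subsets of trees. When errors are independent and equal to $\pm\tau$, and $r\le\sqrt M$, SpectralIV matches the order of accuracy of an average of $r^2$ learners while relying only on groups of $r$.

Our lower bounds are worst-case statements about regressions of unknown shape. They do not apply to the slope of a correctly specified linear model. The algorithms take $r,\tau,\delta,s$ as known. The constant in Theorem 1 is not optimized, and we make no claim about performance at customary ensemble sizes. Theorem 1(a) extends to control variables by conditioning on them together with $X$. Minimax rates with controls, and adaptation to an unknown $r$, remain open.

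## Appendix A: Statistical Properties

### A.1 Validity and Accuracy of the Created Instrument

The identity
$$(\sin k\theta/\sin\theta)^2=\sum_{|j|<k}(k-|j|)e^{2\mathrm ij\theta}\tag{3}$$
shows that the density of $\theta$ has normalizing constant $I_k=\pi k(2k^2+1)/3$. It also shows that the left side is a polynomial of degree $k-1$ in $\cos^2\theta=(1+t^2)^{-1}$. Hence the density $w(t)$ of $t$ is a polynomial of degree $2k-1$ in $(1+t^2)^{-1}$, with no constant term.

**Proof of Lemma 1(a).** Fix $\xi$ with $\operatorname{Im}\xi>0$, and consider the rational function
$$g(t)=\mathbf e^\top(H_t-\xi)^{-1}\mathbf e .$$
If $\operatorname{Im}t\ge0$ and $t\ne0$, both $\tau/t$ and $-\tau t$ have nonpositive imaginary part. Thus $\operatorname{Im}v^*(H_t-\xi)v\le-|v|^2\operatorname{Im}\xi$ for every $v$, and $|g(t)|\le1/\operatorname{Im}\xi$. So $g$ has no pole in the closed upper half-plane. Since $w(t)=O(|t|^{-2})$, closing the contour gives
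$$E[(\Lambda-\xi)^{-1}\mid z]=\int_{\mathbb R}g(t)w(t)\,dt=2\pi\mathrm i\operatorname{Res}_{t=\mathrm i}(gw).\tag{4}$$

Put $\kappa(t)=\tau(1+t^2)/t$ and $G(t)=M^{-1}\sum_j(z_j+\tau/t-\xi)^{-1}$. Then $H_t=\operatorname{diag}(z)+(\tau/t)I-\kappa\Pi$. The function $G$ is analytic near $\mathrm i$, and $\kappa(\mathrm i)=0$. By the Sherman–Morrison formula,
$$g=\frac{G}{1-\kappa G}=\sum_{l=0}^{2k-2}\kappa^lG^{l+1}+O\big((t-\mathrm i)^{2k-1}\big).$$
The pole of $w$ has order $2k-1$, so the remainder contributes no residue. Each term in the expansion of $G^{l+1}$ involves at most $2k-1$ coordinates of $z$. Therefore (4) has order at most $2k-1$.

Let $z^A$ be $z$ with the coordinates outside $A$ set to zero. By inclusion–exclusion, a function $f$ has order at most $d$ if and only if
$$f(z)=\sum_{|S|\le d}\ \sum_{A\subseteq S}(-1)^{|S\setminus A|}f(z^A).$$
This finite linear identity holds for (4), with $d=2k-1$, at every $\xi$. A finite real signed measure is determined by its Stieltjes transform, so the identity holds for the laws of $\Lambda$. It also supplies bounded measurable summands. ∎

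**Proof of Lemma 1(b).** The vector $y=(\operatorname{diag}(z)-\bar zI)\mathbf e$ is orthogonal to $\mathbf e$ and has length $\sigma$. Put $\alpha=\tau/t$. Relative to $\operatorname{span}(\mathbf e)\oplus\mathbf e^\perp$,
$$H_t-\bar zI=\begin{pmatrix}-\tau t&y^\top\\ y&H'+\alpha I\end{pmatrix},$$
where $H'$ is symmetric and does not depend on $t$. Write $D=\Lambda-\bar z$ and $\zeta(\alpha)=y^\top(H'+\alpha-\mathrm ix)^{-1}y$. The Schur complement formula gives
$$E\Big[\frac{D^2}{D^2+x^2}\,\Big|\,t\Big]=\operatorname{Re}E\Big[1+\frac{\mathrm ix}{D-\mathrm ix}\,\Big|\,t\Big]=\operatorname{Re}\Big[1-\frac{\mathrm ix}{\mathrm ix+\zeta(\alpha)+\tau t}\Big].$$
We have $\operatorname{Im}\zeta(\alpha)\ge0$ whenever $\operatorname{Im}\alpha\le0$. The last denominator therefore has modulus at least $x$, with or without $\tau t$. So the expression is at most
$$\frac{\tau|t|}{x}+\operatorname{Re}q(\alpha),\qquad q(\alpha)=1-\frac{\mathrm ix}{\mathrm ix+\zeta(\alpha)} .$$

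The rational function $q$ has nonnegative real part on $\mathbb R$ and no pole in the closed lower half-plane. At infinity, $q(\alpha)=\sigma^2/(\mathrm ix\alpha)+O(|\alpha|^{-2})$. Deforming the real line to a large lower semicircle gives
$$\int_{\mathbb R}\operatorname{Re}q(\alpha)\,d\alpha=\pi\sigma^2/x .$$
The density of $\alpha=\tau\cot\theta$ is
$$\frac{\sin^4k\theta}{\tau I_k\sin^2\theta}\le\frac{k^2}{\tau I_k}\le\frac3{2\pi k\tau}.$$
Hence $E\operatorname{Re}q(\alpha)\le3\sigma^2/(2k\tau x)$. Since $k$ is even, (3) also gives
$$Et^2\le\frac4{I_k}\int_{-\pi/2}^{\pi/2}\frac{\sin^2k\theta}{\sin^22\theta}\,d\theta=\frac{2\pi k}{I_k}\le\frac3{k^2}.$$
Consequently,
$$\Pr(|D|>x)\le2E\frac{D^2}{D^2+x^2}\le\frac{2\sqrt3\,\tau+3\sigma^2/\tau}{kx}.\qquad∎$$

**Proof of Theorem 1(a).** For $r\le8$, the conditional law of $\widetilde Z$ has order one. Its conditional mean absolute error is at most $\tau\le8\tau/r$.

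For $r\ge9$, let $F$ be the conditional distribution function of a spectral draw. The median has distribution function $3F^2-2F^3$, which has order at most $6k-3\le r$. Clipping preserves this property.

In both cases, $r$-wise exclusion applied to each summand gives $E[\varepsilon\mathbf 1\{\widetilde Z\le x\}\mid X]=0$ for all $x$. Thus $E[\varepsilon\mid X,\widetilde Z]=0$. For the independence statement, replace $\varepsilon$ by $f(Y)-E[f(Y)\mid X]$ with $f$ bounded.

Put $b=4(\tau+\sigma^2/\tau)/k$. The median is farther than $x$ from $\widehat X$ only if two of the draws are. Given $\mathbf Z$, its mean distance from $\widehat X$ is therefore at most
$$\int_0^\infty\min\{1,3b^2/x^2\}\,dx=2\sqrt3\,b .$$
By (1), $E[\sigma^2\mid X]\le\tau^2$. The mean distance given $X$ is thus at most $28\tau/k\le336\tau/r$. Finally, $E[|\widehat X-X|\mid X]\le\delta$, and clipping cannot increase the distance to $X$. ∎

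### A.2 Least Favorable Ensembles

Fix a nonzero smooth function $\psi$, supported in $(0,1)$, with $|\psi|\le1$ and $\int\psi=\int x\psi=0$. Split $[0,1]$ into $J\ge8$ cells of length $h=1/J$. For $\omega\in[-1,1]^J$, put
$$m_\omega(x)=a\sum_{j=1}^J\omega_j\psi(x/h-j+1).$$
We always take $0<a\le ch^s$, so that $2m_\omega$ lies in the unit Hölder ball. On each cell, $m_\omega$ is orthogonal to affine functions.

**Lemma 2.** *Let $\Omega$ be the intersection of $[-1,1]^J$ with a subspace of dimension $d\ge J/4$.*

*(a) Some $\omega\in\Omega$ has $\|m_\omega\|\ge ca$.*

*(b) Suppose $\mathcal P$ contains distributions indexed by $\Omega$, with regression functions $m_\omega$, or with regression functions $(x+m_\omega)/2$. Suppose that, for every $\omega$, the law of the full data has Kullback–Leibler divergence at most $J/20$ from its law at $\omega=0$. Then $R(\mathcal P)\ge ca$.*

**Proof.** Every $d$-dimensional central section of $[-1,1]^J$ has volume at least $2^d$ (Vaaler, 1979). A ball of radius $\sqrt d/10$ has volume at most $(\sqrt{2\pi e}/10)^d\le2^{-d}$. A maximal $\sqrt d/10$-separated subset of $\Omega$ therefore has at least $4^d$ points. The corresponding functions $m_\omega$ are separated by $a\|\psi\|/20$, which proves (a). By Fano's inequality, any rule for identifying the point has average error probability at least
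$$1-\frac{J/20+\log2}{d\log4}\ge\frac12 .$$
This proves (b). ∎

Write $[v]$ for the unit mass at $v$. For $x$ in a cell, let $\mu_x$ be the probability measure on the cell's two endpoints with mean $x$. The next lemma corrects $\mu_x$ so that it reproduces polynomials of degree $r$, at a cost in second moment that does not grow with $r$.

**Lemma 3.** *Consider a closed interval of length $\ell$, divided into cells of length $h\le\ell/r$. It contains nodes $v_0,\dots,v_{10r}$ with the following property. For each cell $I$ in its middle half, there are a probability measure $\Gamma_I$ on the interval and signed measures*
$$Q_x=\mu_x+\sum_l\rho_l(x)[v_l],\qquad x\in I,$$
*with continuous coefficients, such that*
$$\int g\,dQ_x=g(x)\ \ \text{for polynomials of degree}\le r,\qquad|Q_x|\le C\Gamma_I,\qquad\int(v-x)^2\,\Gamma_I(dv)\le Ch^2 .$$

**Proof.** Parametrize the interval by $x(\vartheta)=x_c+(\ell/2)\cos\vartheta$. Its middle half corresponds to $\vartheta\in[\pi/3,2\pi/3]$. Put
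$$\varphi_l=\frac{2\pi l}{10r+1},\qquad v_l=x(\varphi_l),\qquad D_d(\varphi)=\frac1{2d+1}\sum_{|j|\le d}e^{\mathrm ij\varphi}.$$
Every trigonometric polynomial $f$ of degree at most $5r$ satisfies $f(\vartheta)=\sum_lf(\varphi_l)D_{5r}(\vartheta-\varphi_l)$. Apply this to $f(\varphi)=g(x(\varphi))D_r(\vartheta-\varphi)^4$ to obtain
$$g(x)=\sum_l\lambda_l(x)g(v_l),\qquad\lambda_l(x(\vartheta))=(D_r^4D_{5r})(\vartheta-\varphi_l).$$

Summation by parts gives $|D_d^{(j)}(\varphi)|\le Cd^j/(1+d|\varphi|)$ for $j\le2$ and $|\varphi|\le\pi$. Let $d_l$ be the circular distance from $\vartheta$ to $\varphi_l$. On the middle half, the product and chain rules give
$$|\lambda_l''(x)|\le C(r/\ell)^2(1+rd_l)^{-5},\qquad|v_l-x|\le\ell d_l .$$
Across a cell, $rd_l$ changes by at most $C$. Hence $\gamma_l=h^2\sup_I|\lambda_l''|$ is at most $C(rh/\ell)^2(1+rd_l)^{-5}$, with $d_l$ evaluated at any $x\in I$. The angles $\varphi_l$ have spacing of order $1/r$, so
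$$\sum_l\gamma_l\le C,\qquad\sum_l\gamma_l(v_l-x)^2\le Ch^2\sum_l(1+rd_l)^{-3}\le Ch^2 .$$

Set $\rho_l(x)=\lambda_l(x)-\int\lambda_l\,d\mu_x$. Then $Q_x$ reproduces polynomials of degree at most $r$. The error bound for linear interpolation gives $|\rho_l|\le\gamma_l$. If $x_0,x_1$ are the endpoints of $I$, take $\Gamma_I$ proportional to $[x_0]+[x_1]+\sum_l\gamma_l[v_l]$. ∎

Our first four families share a common form. The covariate $X$ is uniform, $Y\in\{-1,1\}$, and the learners are generated from a score $V$ by a fixed random rule. We specify
$$\Pr(V\in dv,\,Y=y\mid X=x)=\tfrac12(K_x+y\nu_x)(dv),$$
where the probability kernel $K_x$ does not depend on $\omega$, and
$$|\nu_x|\le K_x,\qquad\nu_x(\mathbb R)=m_\omega(x),\qquad\int_0^1\nu_x\,dx=0.\tag{5}$$
The regression function is then $m_\omega$, while $Y$ is a fair sign independent of $\mathbf Z$. Neither the law of $(X,\mathbf Z)$ nor that of $(\mathbf Z,Y)$ depends on $\omega$. In each family $\nu_x=0$ at $\omega=0$. So the divergence of one labeled observation is at most the chi-squared divergence $\iint(d\nu_x/dK_x)^2\,dK_x\,dx$.

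**Family A, in $\mathcal E_M$.** Suppose $h\le\delta$. Let $V$ and all learners equal the midpoint of the cell containing $X$, and put $\nu_x=m_\omega(x)K_x$. Conditions (1) and (5) hold. The learners are functions of $X$, and the divergence is at most $a^2$.

**Family B, in $\mathcal E_r$.** Split $[0,1]$ into $L=\lceil1/\tau\rceil$ equal blocks, and suppose that $J$ is a multiple of $4L$ with $J\ge44rL$. Apply Lemma 3 to each block. Outside the middle halves of the blocks, set $\omega_j=0$, $K_x=[x]$ and $\nu_x=0$. For $x$ in any other cell $I$, put
$$K_x=(1-p)[x]+p\Gamma_I,\qquad\nu_x=m_\omega(x)\{(1-p)Q_x+p\Gamma_I\},\tag{6}$$
where $p=c\min\{1,\delta^2/h^2\}$. We have $|\nu_x|\le Ca\Gamma_I\le(Ca/p)K_x$. The first condition in (5) thus holds if $a\le cp$, and the divergence is at most $Ca^2/p$. The second condition holds because $Q_x$ has mass one.

For the third condition, the terms in $\Gamma_I$ and $\mu_x$ integrate to zero on each cell, since these measures are affine in $x$. It remains to impose $\int m_\omega\rho_l=0$ on each block, for each $l$. These are at most $11rL\le J/4$ linear constraints on $J/2$ free coordinates. They define a set $\Omega$ to which Lemma 2 applies.

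Given $V$, let the learners be independent, each taking one of the two endpoints of the block containing $V$, with mean $V$. If $V$ is an endpoint, they all equal $V$. Since $V$ lies in the closed block of $X$, we have $|Z_j-X|\le\tau$. Moreover,
$$E[(\widehat X-X)^2\mid X]\le Cph^2+\frac{\tau^2}{4M}\le\delta^2 .$$
Within a block, the probability that $r$ given learners take prescribed values is a polynomial $g(V)$ of degree at most $r$. By (6) and Lemma 3,
$$\int g\,d\nu_x=m_\omega(x)\int g\,dK_x.\tag{7}$$
Hence every $r$ learners are jointly independent of $Y$ given $X$.

**Family C, in $\mathcal P_{\rm II}$.** For any $J$, use (6) on every cell, with $Q_x=\mu_x$ and $\Gamma_I$ uniform on the cell's endpoints. Let all learners equal $V$. As above, (1) and (5) hold if $a\le cp$, now for every $\omega$, and the divergence is at most $Ca^2/p$. Equation (7) holds for affine $g$, which is Assumption II.

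**Family D, in $\mathcal P_{\rm I}$.** Put $f(v)=\delta^{-1}e^{-2|v|/\delta}$ and $F_\omega(x)=\int_0^xm_\omega$. Define
$$K_x(dv)=f(v-x)\,dv,\qquad\nu_x(dv)=\partial_x\{F_\omega(x)f(v-x)\}\,dv .$$
Let all learners equal $V$ clipped to $[0,1]$, so that (1) holds. Since $|F_\omega|\le ah$, we have $|d\nu_x/dK_x|\le a(1+2h/\delta)$. Also $F_\omega(0)=F_\omega(1)=0$. Thus (5) holds if $a(1+2h/\delta)\le1$, and the divergence is at most $a^2(1+2h/\delta)^2$.

### A.3 Lower Bounds

**Proof of Theorem 1(b).** If $\delta\ge\tau/r$, use Family A with $J=\lceil8/\delta\rceil$. Otherwise use Family B with $J=44rL$. In both cases $h\ge c(\delta+\tau/r)$. Take any admissible $a>0$, and take $m=m_\omega$ from Lemma 2(a).

The outcome is a fair sign independent of every created instrument $T$, so $E[Ym(T)]=0$. If $T$ is valid, then also $E[\varepsilon m(T)]=0$. Subtracting gives $E[m(X)m(T)]=0$. Therefore
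$$ca^2\le E\,m(X)^2=E[m(X)\{m(X)-m(T)\}]\le\frac{Ca^2}{h}E|T-X| .\qquad∎$$

**Proof of the lower bound in Theorem 2.** It suffices to obtain each term of (2) separately. In each case we take $a=c_0h^s$, with $c_0$ small, and apply Lemma 2(b).

*Third term.* We choose $h\asymp h_*$ with $h\le h_*/8$. If $h_*\le2\delta$, use Family A. Its total divergence is at most $na^2\le c_0^2J$, because $h\le n^{-1/(2s+1)}$.

Now suppose $h_*>2\delta$, so that $p\asymp\delta^2/h^2$ and $1+2h/\delta\asymp h/\delta$. Use Family D for $\mathcal P_{\rm I}$, Family C for $\mathcal P_{\rm II}$, and Family B for $\mathcal E_r$. In the last case $h_*\le2\tau/r$, so $rL\le4/h_*$. The least multiple $J$ of $4L$ above $176/h_*$ then satisfies $44rL\le J\le192/h_*$.

Family D is admissible because $h^{s+1}\le\delta$. Families B and C are admissible because $h^{s+2}\le\delta^2$. In all three, the total divergence is at most
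$$Cna^2h^2/\delta^2\le Cc_0^2J,$$
because $h^{2s+3}\le\delta^2/n$. Hence $R\ge ch_*^s$.

*Second term.* Put $h_0=\min\{\delta^{1/s},(\delta^2/n)^{1/(2s+1)}\}$ and $J=\lceil8/h_0\rceil$. If $h_0\le\delta$, Family A applies as before.

Otherwise, let $U$ be uniform on $[0,1]$ and define $X$ by $X+m_\omega(X)=U$. Given $U$, let $Y$ be a sign with mean $U/2$. Let all learners equal $U+\delta\xi/2$ clipped to $[0,1]$, where $\xi$ is an independent standard normal variable. The density of $X$ is $1+m_\omega'$, and the regression function is $(x+m_\omega)/2$. Since $a\le\delta/2$, condition (1) holds, and the distribution belongs to $\mathcal E_M$.

The law of $(\mathbf Z,Y)$ does not depend on $\omega$. By the chain rule for $X$, $\mathbf Z\mid X$ and $Y\mid X$, the total divergence is at most
$$Cna^2(h^{-2}+\delta^{-2}+1)\le Cna^2/\delta^2\le Cc_0^2J .$$
Hence $R\ge ch_0^s$.

*First term.* Let $X$ be uniform, let all learners equal $X$, and let $Y$ be a sign with conditional mean $m_\omega(X)$. With $J=\lceil8N^{1/(2s+1)}\rceil$, the total divergence is at most $2Na^2\le2c_0^2J$. ∎

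### A.4 Upper Bounds

There is a spline $u_0\in\mathcal S_h$ with $\|m-u_0\|_\infty\le Ch^s$ (de Boor, 2001, Chapter XII). Equivalence of norms for polynomials on each cell gives, for $v\in\mathcal S_h$ and $j\le2$,
$$\|v^{(j)}\|\le Ch^{-j}\|v\|,\qquad\|v^{(j)}\|_\infty\le Ch^{-j-1/2}\|v\| .$$
It also gives $\|u_0'\|_\infty\le C$, since $u_0$ oscillates by at most $Ch$ on each cell. In particular, $|\phi|\le Ch^{-1/2}$, and $\phi$ is Lipschitz with constant $Ch^{-3/2}$.

Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $[0,1]$. It is bounded on $L^2$ and of weak type $(1,1)$ (Stein, 1970, Chapter I). Integrating the weak-type bound gives $\int_0^1(\mathcal Mf)^{1/2}\le C\|f\|_1^{1/2}$. By the definition of $\mathcal M$,
$$\begin{aligned}
|v(y)-v(x)|&\le|y-x|\,\mathcal Mv'(x),\\
|v(y)-v(x)-v'(x)(y-x)|&\le(y-x)^2\,\mathcal Mv''(x).
\end{aligned}\tag{8}$$
Suppose $E[|T-X|\mid X]\le\eta\le h$, and let $u,v\in\mathcal S_h$ have norm one. Applying the first line of (8) to $v$ and to $v^2$ yields
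$$E|\{v(T)-v(X)\}u(X)|\le C\eta/h,\tag{9}$$
$$E\sqrt{E[v(T)^2\mid X]}\le C+C\sqrt{\eta\|vv'\|_1}\le C.\tag{10}$$

**Proof of the upper bound in Theorem 2.** Let $\rho$ be the right side of (2), and let $C_0$ be large. The constants $C$ below do not depend on $C_0$. If $\rho^{1/s}>1/(2C_0^2)$, the zero estimator suffices. Otherwise choose $h$ between $C_0\rho^{1/s}$ and $2C_0\rho^{1/s}$, with $1/h$ an integer. Then $h\le1/C_0$ and
$$\frac1{Nh}\le h^{2s},\qquad\frac{\delta^2}{\max\{1,nh\}}\le h^{2s}.\tag{11}$$
When $\Psi_1$ is selected, also $1/(nh)\le h^{2s}$. When $\Psi_2$ is selected, also $\delta^2/(nh^3)\le h^{2s}$.

Identify splines with their coefficient vectors, and write $\Psi(u)=\widehat b-\widehat Au$. The matrix $A_0=E[\phi(X)\phi(X)^\top]$ has smallest eigenvalue at least $1/2$.

*Sampling error.* Condition (1) and the bounds on $\phi$ and $u_0$ give the following upper bounds, up to constants.

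| | $E\lVert\widehat A-E\widehat A\rVert_F^2$ | $E\lvert\Psi(u_0)-E\Psi(u_0)\rvert^2$ |
|---|---|---|
| $\Psi_1$ | $1/(nh^2)$ | $1/(nh)$ |
| $\Psi_2$ | $1/(Nh^2)+\delta^2/(nh^4)$ | $1/(Nh)+\delta^2/(nh^3)$ |
| $\Psi_3$ | $1/(Nh^2)+\chi\delta^2/(nh^4)$ | $1/(Nh)+\chi\delta^2/(nh)$ |

For the selected equation, the first quantity is at most $Ch^{2s-3}\le Ch$. The second is at most $Ch^{2s}$.

*Bias.* For $\Psi_1$ and $\Psi_2$, we have $E\widehat A=A_0$ and $|E\Psi(u_0)|\le Ch^s$.

For $\Psi_3$, condition (1) or Theorem 1(a) permits $\eta\le336h_*\le336h/C_0$. For $\|v\|=1$,
$$v^\top E\Psi_3(u)=E[v(T)\varepsilon]+E[v(T)(m-u)(X)]-(1-\chi)E[v(T)\{u(\widehat X)-u(X)\}].\tag{12}$$
If $\chi=0$, then $\delta\le h^s$ by (11). Conditional Cauchy–Schwarz and (10) thus bound the last term by $Ch^s\|u'\|_\infty$. Together with (9), this gives
$$\|E\widehat A-A_0\|_{\rm op}\le C/C_0+Ch^{s-3/2}.$$
At $u=u_0$, the last two terms of (12) are at most $Ch^s$ in absolute value, again by (10).

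The first term of (12) vanishes for $T=\widetilde Z$. For $T=\widehat X$, Assumption I lets us subtract $v(X)$ from $v(\widehat X)$, and (8) bounds the term by $C\delta/h$. Assumption II lets us also subtract $v'(X)(\widehat X-X)$, which gives $C\delta^2/h^2$. Under the selection rule of Algorithm 2, the applicable bound is at most $Ch^s$.

*Conclusion.* For $C_0$ large enough, Markov's inequality shows that, with probability at least $3/4$,
$$\|\widehat A-A_0\|_{\rm op}\le1/4\quad\text{and}\quad|\Psi(u_0)|\le Ch^s .$$
On this event the root is unique, and $\|\widehat m-u_0\|\le4|\Psi(u_0)|$. Hence $\|\widehat m-m\|\le Ch^s\le C(2C_0)^s\rho$. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 1.** Delete the two entries involving $n$ from $h_*$. In the lower bound for the third term, these entries served only to control divergence. Families A–D therefore remain admissible, and they keep both marginals fixed. Comparing $\omega=0$ with the point from Lemma 2(a) gives $\Delta\ge ch_*^s$.

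Conversely, the proof in Section A.4 applies with this $h_*$ and uses only $\Psi_3$. The resulting estimator has the same law under any two distributions that share both marginals. For large $n=N$, it lies within $Ch_*^s$ of both regression functions with probability at least $1/2$. Thus $\Delta\le Ch_*^s$. ∎

**Proof of Corollary 2.** The condition in (a) is equivalent to $(\delta^2/n)^{1/(2s+3)}\le\delta^{2/(s+2)}$. Since $\delta^{2/(s+2)}\le\delta^{1/(s+1)}$, it gives $h_{\rm I}=h_{\rm II}$. In (b), $h_r=h_{\rm II}$. In (c), $\delta\le\delta+\tau/M\le\delta+\tau/r\le2\delta$, so $h_r\asymp h_M$. Each claim now follows from Theorem 2. ∎
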